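\documentclass[10pt,conference,a4paper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb{E}}

\title{REXP4 without a Variance Term:\\A Short Proof of the Dynamic Regret Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A non-stationary bandit with expert advice asks a learner to keep up with whichever expert is currently best. Pang, Dong, Wu and Hospedales proposed REXP4 for this task and stated a dynamic regret bound of order $(\min\{N,K\}\log N\cdot V_T)^{1/3}T^{2/3}$, for $N$ experts, $K$ arms, $T$ rounds and variation budget $V_T$. The usual proofs of such bounds expand the weight update to second order and then control a second moment. In this paper we show that neither step is needed. Exploration cancels the nonlinearity of the update in every round, so the total weight grows at a rate bounded by the reward just collected. This gives a short proof that uses no earlier regret bound. We also show that the published statement is false in two regimes if its constant is absolute. Our bound matches the worst-case regret of REXP4 up to an absolute factor on the whole parameter range, so it proves the statement wherever it is true.
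\end{abstract}

\section{Introduction}

A learner who consults several experts often finds that the best of them changes over time. Pang, Dong, Wu and Hospedales \cite{pang} met this problem in active learning, where the experts are query criteria. Their algorithm REXP4 runs EXP4 \cite{auer} and resets its weights at regular intervals. Put $A=\min\{N,K\}$. Their Theorem~1 states that, with a specified tuning and for some constant $C$, the regret against the best expert of each round satisfies
\begin{equation}\label{eq:claim}
R^\pi(\mathcal V,T)\le CB,\qquad B=(A\log N\cdot V_T)^{1/3}T^{2/3},
\end{equation}
for all $T\ge1$, $K,N\ge2$ and $V_T\in[A^{-1},A^{-1}T]$.

For the proof they refer to the scheme of Besbes, Gur and Zeevi \cite{besbes}, which reduces dynamic regret to static regret on each batch. The reduction takes a few lines. Most of the work lies in the static bound for EXP4, where one expands an exponential, estimates the linear and quadratic terms separately, and bounds the accumulated quadratic terms.

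Here we replace that work by one deterministic inequality. Let $\gamma$ be the exploration rate and $\eta$ the learning rate. A round that pays $r$ multiplies the total weight by at most
\[
1+\frac{\eta r}{1-\gamma}.
\]
This follows in one display from $e^x\le1/(1-x)$, and it leaves no remainder to estimate.

The statement itself needs a correction. If $C$ may depend on $K$ and $N$, we prove it exactly as published. If $C$ is absolute, as the order of the quantifiers suggests, it fails for very many arms and for batches much longer than the horizon. We prove the bound $7\kappa B$ for all parameters, where the explicit factor $\kappa$ equals $1$ if $K\le N$ and one batch fits in the horizon. An example then shows that the true worst-case regret has order $\min\{T,\kappa B\}$, so the simplification loses nothing. For $N<K$, the same proof gives the advertised dependence on $A$ once the algorithm explores over experts and adjusts its learning rate to match.

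\section{Background and Related Work}

\subsection{Bandits with Expert Advice}

In round $t$ the environment chooses a joint distribution for a reward vector $\bm r(t)\in[0,1]^K$ and for $N$ advice vectors $\bm\xi^n(t)$, each a probability distribution on the arms. This choice may depend on the past. The vectors are drawn and the advice is revealed. The learner pulls an arm $k_t$ using fresh randomness, and sees only $r_{k_t}(t)$.

Write $\E_t$ for expectation given the past and the environment's choice of distribution in round $t$. The expected rewards of expert $n$ and of the policy $\pi$ are
\[
y_t^n=\E_t[\bm\xi^n(t)^\top\bm r(t)],\qquad y_t^\pi=\E_t[r_{k_t}(t)].
\]
We put $y_t^*=\max_ny_t^n$. All logarithms are natural.

\subsection{Existing Regret Analyses}

\noindent\textbf{Static regret}\quad
The unbiased reward estimate, and the comparison of one expert's weight with the total weight, are due in this setting to Auer et al.\ \cite{auer}. We keep both. Textbook proofs \cite{bubeck,lattimore} shorten their analysis by changing the algorithm to estimate losses, but still bound a second moment. McMahan and Streeter \cite{mcmahan} showed that exploration adapted to the advice replaces $K$ by a quantity at most $\min\{N,K\}$. Our treatment of $N<K$ is a simple instance of their idea.

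\vspace{0.2cm}\noindent\textbf{From static to dynamic regret}\quad
Restarting under a variation budget comes from \cite{besbes,besbes2}. The shortest form of the reduction known to us compares the learner with the expert that is best in the first round of a batch. It is stated by Luo et al.\ \cite{luo}, who trace it to \cite{besbes2} among others. We reproduce it and claim no novelty for it.

\vspace{0.2cm}\noindent\textbf{Prior uses of related inequalities}\quad
Neu \cite{neu} uses a shift in the denominator of a loss estimate to bound an exponential by a linear function. This gives him a concentration bound, and his regret analysis retains the quadratic term. Audibert and Bubeck \cite{audibert} build the factor $1/(1-x)$ into a logarithmic reward estimate. The averaging step that ends our Lemma~\ref{lem:weight} is the normalisation identity of Soft-Bayes \cite{orseau}. These are the closest ideas we know. We have not found the lemma itself in the literature.

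\section{Non-stationary Bandit with Expert Advice without a Variance Term}

\subsection{Dynamic Regret and the Policy: REXP4}

Let $\mathcal V$ be the class of environments in which, almost surely,
\[
\sum_{t=1}^{T-1}\max_n|y_{t+1}^n-y_t^n|\le V_T.
\]

\begin{defn}
The dynamic regret of a policy $\pi$ is
\[
R^\pi(\mathcal V,T)=\sup_{\mathcal V}\ \E\sum_{t=1}^T(y_t^*-y_t^\pi).
\]
\end{defn}

Restricting to deterministic sequences $y_t^n$ gives the definition in \cite{pang}. Our lower bounds use constant environments, so all results below hold under either convention.

Algorithm~\ref{alg:rexp4} describes REXP4 in terms of an exploration distribution $\bm u(t)$ and a scale $M$. We analyse two choices together.
\begin{itemize}
\item \emph{Original version:} $M=K$ and $u_k(t)=1/K$. This is the policy of \cite[Algorithms 1 and 2]{pang}.
\item \emph{Pooled version:} $M=N$ and $\bm u(t)=\frac1N\sum_n\bm\xi^n(t)$.
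\end{itemize}
The upper bound uses only one property, which they share:
\begin{equation}\label{eq:cover}
\gamma u_k(t)\ge\eta\,\xi_k^n(t)\qquad\text{for all }k,n,t.
\end{equation}

\begin{algorithm}[t]
\caption{REXP4, original or pooled}
\label{alg:rexp4}
\textbf{Inputs:} $\gamma\in(0,1]$ and a batch size $\Delta_T$. Put $\eta=\gamma/M$.

Cut the horizon into batches of $\Delta_T$ rounds, the last possibly shorter. Start each batch with $w_1=\dots=w_N=1$. In round $t$:
\begin{enumerate}
\item With $W=\sum_nw_n$, draw $k_t$ from
\[
p_k(t)=(1-\gamma)\sum_n\frac{w_n}{W}\,\xi_k^n(t)+\gamma u_k(t).
\]
\item For every $n$, set $\hat y_t^n=\xi_{k_t}^n(t)\,r_{k_t}(t)/p_{k_t}(t)$ and multiply $w_n$ by $\exp(\eta\hat y_t^n)$.
\end{enumerate}
\end{algorithm}

\subsection{Regret Bound for REXP4}

Put $D=B/V_T=(A\log N)^{1/3}(T/V_T)^{2/3}$. The tuning prescribed in \cite{pang} is
\begin{equation}\label{eq:tuning}
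\Delta_T=\lceil D\rceil,\qquad
\gamma=\min\Bigg\{1,\sqrt{\frac{A\log N}{(e-1)\Delta_T}}\Bigg\}.
\end{equation}

\begin{thm}\label{thm:upper}
Let $T\ge1$, $K,N\ge2$ and $V_T\in[A^{-1},A^{-1}T]$. Either version of REXP4, tuned by Eq.~\ref{eq:tuning}, satisfies
\[
R^\pi(\mathcal V,T)\le7\kappa B,\qquad
\kappa=\frac MA\max\Big\{1,\frac DT\Big\}.
\]
\end{thm}

If $\Delta_T\le T$, this is Eq.~\ref{eq:claim} with $C=7$, for the original version when $K\le N$ and for the pooled version when $N\le K$. Moreover, $V_T\ge1/A$ gives $\max\{1,D/T\}\le A(\log N)^{1/3}$. So the original version satisfies Eq.~\ref{eq:claim} on the entire range with $C=7K(\log N)^{1/3}$, which is independent of $T$ and $V_T$.

\begin{lem}\label{lem:weight}
If $\gamma<1$, a round with observed reward $r$ multiplies $W$ by at most $1+\eta r/(1-\gamma)$.
\end{lem}

\begin{proof}
Let $p$ and $\xi^n$ be the probabilities that the learner and expert $n$ gave to the pulled arm, and let $m=\sum_n(w_n/W)\xi^n$. If $m=0$, no weight changes. Otherwise Eq.~\ref{eq:cover} and $r\le1$ give $p-\eta r\xi^n\ge(1-\gamma)m>0$. Since $e^x\le1/(1-x)$ for $x<1$,
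\[
e^{\eta r\xi^n/p}\le1+\frac{\eta r\xi^n}{p-\eta r\xi^n}
\le1+\frac{\eta r}{1-\gamma}\cdot\frac{\xi^n}{m}.
\]
Average over $n$ with weights $w_n/W$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Put $\varepsilon=B/T$, so that $A\log N=\varepsilon^2D$. Regret is at most $T$, so we may assume $\varepsilon<1$. From $V_T\le T/A$ we get $D>1$, hence $D\le\Delta_T\le2D$ and
\[
\varepsilon/2\le\gamma\le\varepsilon<1.
\]

Fix a batch $I$ with first round $s$, and let $n$ be the first expert with $y_s^n=y_s^*$. At the end of the batch, Lemma~\ref{lem:weight} and $\log(1+x)\le x$ give
\begin{equation}\label{eq:path}
\eta\sum_{t\in I}\hat y_t^n\le\log W\le\log N+\frac{\eta}{1-\gamma}\sum_{t\in I}r_{k_t}(t),
\end{equation}
because the left side is $\log w_n$. By Eq.~\ref{eq:cover}, every recommended arm has positive probability. As $n$ is fixed before the first pull of the batch, $\E_t\hat y_t^n=y_t^n$ for $t\in I$. Multiply Eq.~\ref{eq:path} by $(1-\gamma)/\eta$, take expectations and use $y_t^n\le1$:
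\[
\E\sum_{t\in I}(y_t^n-y_t^\pi)\le\gamma|I|+\frac{\log N}{\eta}.
\]

Let $V_I$ be the variation between rounds of $I$. In each of the at most $\Delta_T-1\le D$ rounds of $I$ after $s$,
\[
y_t^*\le y_s^*+V_I=y_s^n+V_I\le y_t^n+2V_I.
\]
Summing over batches, with $\sum_IV_I\le V_T$, yields
\[
R^\pi(\mathcal V,T)\le\gamma T+2DV_T+\Big\lceil\frac T{\Delta_T}\Big\rceil\frac{\log N}{\eta}.
\]
The first two terms total at most $3B$. The last is at most
\[
2\max\Big\{1,\frac TD\Big\}\cdot\frac MA\cdot\frac{\varepsilon^2D}{\varepsilon/2}=4\kappa B.\qedhere
\]
\end{proof}

\subsection{Dynamic Ensemble Active Learning}

In the application of \cite{pang}, the advice and the rewards depend on which points have already been labelled. The proof allows this, since each comparator is chosen at the start of its batch. The oracle is then the best criterion at each step of the learner's own trajectory.

That application also has few criteria and many candidate points, which favours the pooled version. It amounts to choosing criterion $n$ with probability $(1-\gamma)w_n/W+\gamma/N$ and drawing a point from its advice. Each label still updates every criterion that recommended the point.

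\subsection{Discussion of First- and Second-Order Analyses}

\noindent\textbf{Second-order analyses}\quad
Table~\ref{tab:proofs} lists what each proof needs beyond unbiasedness, the comparison $w_n\le W$ and the sum over batches. The reward-based proof \cite{auer} bounds the weighted mean of the $\hat y_t^n$, then their weighted mean square, and finally the sum of the resulting remainders over rounds and arms. The loss-based proof \cite{bubeck,lattimore} is the shortest earlier route we know to a bound of this order. It also needs a second moment, and it concerns a different update from that of REXP4.

\vspace{0.2cm}\noindent\textbf{First-order analysis}\quad
The bound $e^x\le1/(1-x)$ charges the curvature of the exponential to the denominator $p$, and exploration has already added at least that much to $p$. Thus Eq.~\ref{eq:path} holds on every sample path and has no remainder. It also sharpens the classical static bound. Taking expectations shows that EXP4 with $\gamma<1$ trails any fixed expert of expected return $G$ by at most $\gamma G+K\log N/\gamma$. The corresponding bound in \cite{auer} has $(e-1)\gamma$ in place of the first $\gamma$ and assumes that one expert is uniform.

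\begin{table}[t]
\centering
\caption{Summary of the Static Part of Each Proof}
\label{tab:proofs}
\resizebox{\columnwidth}{!}{
\begin{tabular}{llcc}
\hline
Analysis & Scalar inequality & Second moment & REXP4 update\\
\hline
Rewards \cite{auer} & $e^x\le1+x+(e-2)x^2$ & Needed & Yes\\
Losses \cite{bubeck,lattimore} & $e^{-x}\le1-x+x^2/2$ & Needed & No\\
This paper & $e^x\le1/(1-x)$ & Not needed & Yes\\
\hline
\end{tabular}}
\end{table}

\section{Examples and Results}

The proof of the upper bound is complete. This section shows that the factor $\kappa$ comes from the algorithm and cannot be removed by a finer analysis.

\begin{thm}\label{thm:lower}
Under the hypotheses of Theorem~\ref{thm:upper},
\[
\tfrac1{80}\min\{T,\kappa B\}\le R^\pi(\mathcal V,T)\le7\min\{T,\kappa B\}.
\]
\end{thm}

\begin{proof}
Only the lower bound remains. Let arm $1$ always pay $1$ and the other arms $0$. Let expert $1$ always recommend arm $1$, and let the other experts be uniform. The variation is zero, and the expected regret of a round is the probability of missing arm $1$.

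Put $h=\log N/(4\eta)$. After $j$ rounds of a batch, unbiasedness gives $\E\log w_1=\eta j$. All weights are at least $1$. So for $j\le h$, Markov's inequality shows that $w_1\le\sqrt N$ with probability at least $1/2$. On that event the other experts' share of $W$ is at least
\[
\frac{N-1}{N-1+\sqrt N}\ge\frac1{1+\sqrt2}>\frac25.
\]
Each of them misses arm $1$ with probability at least $1/2$, and either choice of $\bm u(t)$ misses it with probability at least $1/4$. The next pull therefore misses with conditional probability at least $1/5$. Hence a batch of length $\ell$ has expected regret at least $\min\{\ell,h\}/10$.

For every value of $\varepsilon=B/T$ we have $\gamma\le\varepsilon$ and $\ell\le2\min\{D,T\}$. Therefore
\[
h\ge\frac MA\cdot\frac{\varepsilon D}4
=\frac{\kappa\varepsilon}4\min\{D,T\}\ge\frac{\kappa\varepsilon\ell}8.
\]
Summing over batches gives regret at least $\frac T{10}\min\{1,\kappa\varepsilon/8\}$, which proves the claim.
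\end{proof}

Consequently, on any set of parameters where Eq.~\ref{eq:claim} is true with some constant $C$, our upper bound proves it with constant $560C$. The next two examples show that no absolute constant serves on the whole published range.

\vspace{0.2cm}\noindent\textbf{Many arms}\quad
Take the original version with $N=2$, $V_T=1$ and $K=T\ge3$. Then $B=(2\log2)^{1/3}T^{2/3}\ge2$ and $\kappa\ge T/2$. By Theorem~\ref{thm:lower} the regret is at least $T/80$, which is not $O(B)$. The learning rate $\gamma/K$ is too small here. The pooled version has regret at most $7B$ for the same parameters.

\vspace{0.2cm}\noindent\textbf{Short horizon}\quad
Take $N=K=T$ and $V_T=1/K$, so that $B=K^{2/3}(\log K)^{1/3}$. The standard hidden-arm argument shows that \emph{no} policy satisfies Eq.~\ref{eq:claim} with an absolute constant. Let expert $n$ always recommend arm $n$. Let one arm, chosen uniformly in advance, always pay $1$, and the others $0$. Fix the policy's randomness and list the arms it would pull if it saw only zeros. It can be paid in round $t$ only if the paying arm is among the first $t$ entries, which has probability at most $t/K$. Some choice of paying arm thus forces regret at least $\sum_{t=1}^K(1-t/K)=(K-1)/2$.

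This agrees with the additive term of order $\sqrt{KT}$, up to logarithms, in the bounds of \cite{luo,zhang}. The proof in \cite{besbes} is written for $\Delta_T\le T$, which fails in this example.

\section{Conclusion}

We gave a self-contained proof of the dynamic regret bound for REXP4 in which one inequality for the total weight replaces the second-order expansion and the variance estimate. The worst-case regret under the published tuning has order $\min\{T,\kappa B\}$. The proof therefore recovers the published bound wherever it holds. When a batch fits in the horizon, it also gives the intended dependence on $\min\{N,K\}$, using the pooled version if there are fewer experts than arms.

\end{document}
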